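\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\tp}{^{\mathrm T}}

\title{A Short Proof of Nash Convergence for Policy Prediction\\
with a Finite Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient learners in a repeated game can circle an equilibrium forever.
Song, Wang and Zhang proposed a remedy, Gradient Ascent with Shrinking Policy
Prediction (GA-SPP), and stated that it converges to a Nash equilibrium in
three classes of games. We show that their statement is false as printed,
already in matching pennies, and give a short proof of the corrected
statement. The missing hypothesis is $\eta(1+\gamma^2\sigma^2)<2\gamma$, where
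$\eta$ is the step size, $\gamma$ is the prediction length, and $\sigma$
measures the coupling between the agents. In the first two classes, this
hypothesis replaces the original upper bounds, and one inequality proves
convergence. In the third class, the $2\times2$ games, a monotonicity argument
replaces the phase-plane analysis, and we prove the original statement in every
instance in which it is true.
\end{abstract}

\section{Introduction}

In multi-agent learning, each agent adapts to opponents who are adapting too,
and even the simplest rules need not settle down. Singh \emph{et
al.}~\cite{singh} showed that gradient ascent can cycle in $2\times2$ games.
Zhang and Lesser~\cite{zl} removed the cycles, for infinitesimal steps, by
letting each agent respond to a forecast of its opponent. Song, Wang and
Zhang~\cite{swz} introduced a finite-step version, GA-SPP. Their main result
\cite[Theorems 1, 3 and 5]{swz} says that, under three conditions on the
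parameters, two GA-SPP agents converge to a Nash equilibrium in $m\times n$
positive semi-definite games, in a subclass of $2\times n$ games, and in all
$2\times2$ games. Their argument combines extragradient estimates, a change of
variables, and a case analysis by the eigenvalues and the center of the planar
dynamics. Several steps are deferred to a supplement. We know of no later proof
or correction.

This paper makes three contributions. First, it shows that the result cannot
be proved as printed: the three conditions admit cycling trajectories in a game
that belongs to all three classes (Section~\ref{sec:problem}). Second, it
proves convergence in the first two classes from a single inequality, with a
new Condition~4 in place of Conditions~2 and~3 (Theorems~\ref{thm:psd}
and~\ref{thm:weighted}). The second class extends from $2\times n$ to
$m\times n$ games at no cost. Third, it treats $2\times2$ games without
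eigenvectors and without following trajectories along the boundary
(Theorem~\ref{thm:22}). There the original conditions suffice except in games
of matching-pennies type, where Condition~4 is necessary and sufficient. For
larger games we prove that Condition~4 is sufficient, but do not claim that
each individual game needs it.

The tools have earlier sources. With equal step sizes, GA-SPP is the
extragradient method of Korpelevich~\cite{korp}, and we use her way of passing
from decreasing distances to convergence. Our estimate for unequal step sizes
is the one behind the projection and contraction methods of He~\cite{he} and
Sun~\cite{sun}; see also~\cite{cgh}. Those methods choose the second step
adaptively. We keep it fixed and use skew-symmetry to evaluate the estimate
without loss. Condition~4 itself is the stability condition that Zhang and
Yu~\cite{zy} found by spectral analysis for \emph{unconstrained} bilinear
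zero-sum games, so Theorem~\ref{thm:psd} says that it survives both
projections. Weighting the agents goes back to Rosen~\cite{rosen}, and takes
the place of the change of variables in~\cite{swz}. The eventual monotonicity
in Lemma~\ref{lem:coop} is an idea from the theory of planar cooperative and
competitive maps~\cite{dms,smith}. None of these results is assumed below. We
use only the existence of a Nash equilibrium in every finite game~\cite{nash}
and the following facts about projections.

\subsection*{Notation}

We write $(x;y)$ for two column vectors stacked, and $\|\cdot\|$ for the
Euclidean norm and the induced matrix norm. The nearest-point projection
$\Pi_K$ onto a nonempty closed convex set $K$ is $1$-Lipschitz, and for
$p\in K$,
\begin{equation}\label{eq:proj}
p=\Pi_K[x]\quad\Longleftrightarrow\quad
\ip{x-p}{z-p}\le0\ \text{ for all }z\in K.
\end{equation}
Projection onto a product acts factor by factor, and projection onto an
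interval is nondecreasing.

\section{Gradient Ascent}

We first put the game in the coordinates of~\cite{swz} and then describe its
equilibria by gradients.

\subsection{Normal-Form Games}

Let $R=(r_{ij})$ and $C=(c_{ij})$ be the $m\times n$ payoff matrices of the row
and column agents, with $m,n\ge2$. A mixed strategy is recorded by the
probabilities of all actions but the last. Thus the row strategy $\alpha$ lies
in $\Delta_1=\{\alpha\in\mathbb R^{m-1}:\alpha\ge0,\ \sum_i\alpha_i\le1\}$, and
the column strategy $\beta$ lies in the analogous set
$\Delta_2\subset\mathbb R^{n-1}$. Put $v=(\alpha;\beta)$,
$\Delta=\Delta_1\times\Delta_2$ and $\Pi=\Pi_\Delta$. The expected payoffs are
$V_r(\alpha,\beta)$ and $V_c(\alpha,\beta)$. A Nash equilibrium (NE) is a pair
at which neither agent can gain by changing only its own strategy.

\subsection{Gradients and Equilibria}

The bilinear parts of $V_r$ and $V_c$ are $\alpha\tp U_r\beta$ and
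$\alpha\tp U_c\beta$, where for $i<m$ and $j<n$,
\[
(U_r)_{ij}=r_{ij}-r_{in}-r_{mj}+r_{mn},\qquad
(U_c)_{ij}=c_{ij}-c_{in}-c_{mj}+c_{mn}.
\]
Hence the joint gradient is affine: for constant vectors $b_r$ and $b_c$,
\[
F(v):=(\partial_\alpha V_r;\ \partial_\beta V_c)=Jv+(b_r;b_c),
\qquad Jv:=(U_r\beta;\ U_c\tp\alpha).
\]
The \emph{coupling} of the game is $\sigma=\sqrt{\|U_r\|\,\|U_c\|}$.

\begin{lemma}\label{lem:ne}
For $v\in\Delta$ and $t>0$, the following are equivalent: (a) $v$ is an NE;
(b) $\ip{F(v)}{z-v}\le0$ for all $z\in\Delta$; (c) $v=\Pi[v+tF(v)]$.
\end{lemma}

\begin{proof}
Each payoff is affine in the agent's own strategy. So $\ip{F(v)}{z-v}$ is the
sum of the two agents' gains from deviating alone to their parts of $z$. These
parts can be chosen independently, which gives (a)$\Leftrightarrow$(b).
Eq.~\eqref{eq:proj} gives (b)$\Leftrightarrow$(c).
\end{proof}

\section{Gradient Ascent with Shrinking Policy Prediction}

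An agent's gradient depends only on its opponent's strategy. Iteration $k$ of
GA-SPP \cite[Algorithm 1]{swz} can therefore be written as follows.
\begin{enumerate}
\item Forecast $\bar v_k=\Pi[v_k+\gamma_kF(v_k)]$.
\item Update $v_{k+1}=\Pi[v_k+\eta F(\bar v_k)]$.
\item If $\bar v_k=v_k$, stop. Otherwise, if $v_{k+1}=v_k$, choose
$\gamma_{k+1}\in(0,\gamma_k)$. In all other cases keep
$\gamma_{k+1}=\gamma_k$.
\end{enumerate}
By Lemma~\ref{lem:ne}, a run can stop only at an NE, which Steps 1 and 2 leave
fixed. We regard such a run as constant from then on.

Write $\gamma=\gamma_0$, and let $\delta_r$ and $\delta_c$ be the largest entry
minus the smallest entry of $R$ and of $C$. The first three conditions below
are those of~\cite{swz}. The fourth is the correction.
\begin{quote}
\textbf{Condition 1:}\quad $\gamma>0$ and $\eta>0$.\\
\textbf{Condition 2:}\quad $4\gamma^2\delta_r\delta_c<1$.\\
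\textbf{Condition 3:}\quad $\max\{\eta,\gamma\}\,(\delta_r+\delta_c)<1$.\\
\textbf{Condition 4:}\quad $\eta\,(1+\gamma^2\sigma^2)<2\gamma$.
\end{quote}
Condition~1 is assumed throughout. Condition~4 holds, for example, if
$\eta\le\gamma$ and $\gamma\sigma<1$. With the benchmark parameters
$\eta=0.001$ and $\gamma=0.1$ of~\cite{swz}, it holds for all $\sigma\le141$.

\subsection{Analysis of GA-SPP}

In all our convergence theorems the prediction length never shrinks, so GA-SPP
iterates one continuous map $T$. For $v\in\Delta$, define
\[
\bar v=(\bar\alpha;\bar\beta)=\Pi[v+\gamma F(v)],\qquad
T(v)=\Pi[v+\eta F(\bar v)].
\]

\begin{lemma}\label{lem:idle}
Suppose that $T(v)=v$ implies $\bar v=v$. Then $\gamma_k=\gamma$ and
$v_{k+1}=T(v_k)$ for all $k$, and if $v_k$ converges, its limit is an NE.
\end{lemma}

\begin{proof}
The first shrinking would need $T(v_k)=v_k\ne\bar v_k$. A limit $v$ is fixed by
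$T$, so $\bar v=v$, and Lemma~\ref{lem:ne} applies.
\end{proof}

\begin{proposition}\label{prop:fixed}
In any $m\times n$ game with $\gamma\sigma<1$, $T(v)=v$ implies $\bar v=v$.
\end{proposition}

\begin{proof}
By \eqref{eq:proj}, $v=\Pi[v+\eta F(\bar v)]$ implies
$v=\Pi[v+\gamma F(\bar v)]$. Comparing this with the definition of $\bar v$
gives $\|\bar\alpha-\alpha\|\le\gamma\|U_r\|\|\bar\beta-\beta\|$ and
$\|\bar\beta-\beta\|\le\gamma\|U_c\|\|\bar\alpha-\alpha\|$. Since
$\gamma^2\sigma^2<1$, both differences vanish.
\end{proof}

\section{Convergence of GA-SPP}

We take the three classes in turn. In each theorem the initial pair is
arbitrary.

\subsection{$m\times n$ Positive Semi-Definite Games}

\begin{definition}[\cite{swz}]
A game is \emph{positive semi-definite} (PSD) if $S=V_r+V_c$ satisfies
\[
S(\alpha,\beta)+S(\alpha',\beta')-S(\alpha,\beta')-S(\alpha',\beta)\ge0
\quad\text{for all }\alpha,\alpha'\in\Delta_1,\ \beta,\beta'\in\Delta_2.
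\]
\end{definition}

The left side equals $(\alpha-\alpha')\tp(U_r+U_c)(\beta-\beta')$. Exchanging
$\beta$ and $\beta'$ reverses its sign, so in a PSD game it is always zero.
Thus PSD simply means $U_r+U_c=0$, and then
\begin{equation}\label{eq:skew}
\ip{Jw}{w}=0\quad\text{and}\quad\|Jw\|\le\sigma\|w\|\qquad\text{for all }w.
\end{equation}

\begin{theorem}\label{thm:psd}
In an $m\times n$ PSD game, two GA-SPP agents satisfying Conditions~1 and~4
converge to an NE.
\end{theorem}

\begin{proof}
Let $v^*$ be any NE and let $v\in\Delta$. Put
\[
v^+=T(v),\qquad d=\bar v-v,\qquad e=v^+-v,\qquad g=d+\gamma Jd,\qquad
\theta=\eta/\gamma.
\]
By \eqref{eq:skew} and Lemma~\ref{lem:ne},
$\ip{F(\bar v)}{\bar v-v^*}=\ip{F(v^*)}{\bar v-v^*}\le0$. Therefore
\begin{align*}
\ip{e}{v^+-v^*}
&\le\eta\ip{F(\bar v)}{v^+-v^*}
 &&\text{by \eqref{eq:proj} with }p=v^+,\ z=v^*,\\
&\le\eta\ip{F(\bar v)}{v^+-\bar v}\\
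&=\theta\ip{\gamma F(v)+\gamma Jd}{e-d}\\
&\le\theta\ip{g}{e-d}
 &&\text{by \eqref{eq:proj} with }p=\bar v,\ z=v^+.
\end{align*}
By \eqref{eq:skew} again, $\ip gd=\|d\|^2$ and
$\|g\|^2\le(1+\gamma^2\sigma^2)\|d\|^2$. Using also
$2\theta\ip ge-\|e\|^2\le\theta^2\|g\|^2$, we obtain
\begin{equation}\label{eq:main}
\begin{aligned}
\|v^+-v^*\|^2-\|v-v^*\|^2&=2\ip{e}{v^+-v^*}-\|e\|^2\\
&\le\theta^2\|g\|^2-2\theta\|d\|^2\ \le\ -\kappa\|\bar v-v\|^2,
\end{aligned}
\end{equation}
where $\kappa=\theta\bigl(2-\theta(1+\gamma^2\sigma^2)\bigr)$ is positive by
Condition~4.

By \eqref{eq:main}, $T(v)=v$ implies $\bar v=v$, so $v_{k+1}=T(v_k)$ by
Lemma~\ref{lem:idle}. Summing \eqref{eq:main} along the trajectory gives
$\bar v_k-v_k\to0$. Since $\Delta$ is compact, the trajectory has a cluster
point $w$. By continuity $\bar w=w$, so $w$ is an NE. Now take $v^*=w$ in
\eqref{eq:main}. The distance $\|v_k-w\|$ is nonincreasing and tends to zero
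along a subsequence, so $v_k\to w$.
\end{proof}

\subsection{A Subclass of $m\times n$ General-Sum Games}

The second class in~\cite{swz} consists of the $2\times n$ games with
$U_r+\delta U_c=0$ for some $\delta>0$. The number of rows plays no role.

\begin{theorem}\label{thm:weighted}
In an $m\times n$ game with $U_r+\delta U_c=0$ for some $\delta>0$, two GA-SPP
agents satisfying Conditions~1 and~4 converge to an NE.
\end{theorem}

\begin{proof}
Use the inner product
$\ip{v}{v'}_\delta=\alpha\tp\alpha'+\delta\,\beta\tp\beta'$. Since $\Delta$ is
a product, the projection $\Pi$ is unchanged, so \eqref{eq:proj} for $K=\Delta$
and Lemma~\ref{lem:ne} hold in this inner product. So does \eqref{eq:skew}:
from $\sigma^2=\delta\|U_c\|^2=\|U_r\|^2/\delta$ we get, for every
$w=(x;y)$,
\[
\ip{Jw}{w}_\delta=x\tp(U_r+\delta U_c)y=0,\qquad
\|Jw\|_\delta^2\le\|U_r\|^2\|y\|^2+\delta\|U_c\|^2\|x\|^2
=\sigma^2\|w\|_\delta^2.
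\]
The proof of Theorem~\ref{thm:psd} now applies word for word.
\end{proof}

\subsection{$2\times2$ General-Sum Games}

Here $\Delta=[0,1]^2$, the matrices $U_r$ and $U_c$ are numbers $u_r$ and
$u_c$, and the two gradients are
\[
f(\beta)=u_r\beta+b_r,\qquad h(\alpha)=u_c\alpha+b_c.
\]
Call the game \emph{cyclic} if $u_ru_c<0$ and each of $f$ and $h$ has a zero in
$(0,1)$. These are the games of matching-pennies type.

\begin{theorem}\label{thm:22}
In a $2\times2$ game, let two GA-SPP agents satisfy Conditions~1, 2 and~3. If
the game is cyclic, let them also satisfy Condition~4. Then they converge to an
NE.
\end{theorem}

\begin{proof}
Since $|u_r|\le2\delta_r$ and $|u_c|\le2\delta_c$, we have
$\sigma\le2\sqrt{\delta_r\delta_c}\le\delta_r+\delta_c$. Condition~3 gives
\begin{equation}\label{eq:small}
\gamma\sigma<1\quad\text{and}\quad\eta\sigma<1.
\end{equation}
By Proposition~\ref{prop:fixed} and Lemma~\ref{lem:idle}, $v_{k+1}=T(v_k)$, and
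it suffices to show that $v_k$ converges. If $u_ru_c<0$ and Condition~4 holds,
apply Theorem~\ref{thm:weighted} with $\delta=-u_r/u_c$. In the other cases,
Lemmas~\ref{lem:coop} and~\ref{lem:dom} show that the bounded sequences
$\alpha_k$ and $\beta_k$ are eventually monotone.
\end{proof}

Both lemmas assume \eqref{eq:small}. They use the fact that relabeling one
agent's actions ($\alpha\mapsto1-\alpha$ or $\beta\mapsto1-\beta$) carries
trajectories to trajectories and reverses the signs of both $u_r$ and $u_c$.

\begin{lemma}\label{lem:coop}
If $u_ru_c\ge0$, then $\alpha_k$ and $\beta_k$ are eventually monotone.
\end{lemma}

\begin{proof}
Relabel so that $u_r,u_c\ge0$. Then $F$ and $\Pi$ preserve the coordinatewise
order, and hence so does $T$. If two consecutive iterates are comparable, the
trajectory is therefore monotone from then on.

Otherwise, every increment $v_{k+1}-v_k$ has strict signs $(+,-)$ or $(-,+)$.
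It suffices to show that $(+,-)$ is never followed by $(-,+)$. Let
$v_{k+1}-v_k=(x;-y)$ with $x,y>0$. Projection onto $[0,1]$ is nondecreasing and
$1$-Lipschitz, so Step~1 gives $\bar\alpha_{k+1}-\bar\alpha_k\le x$ and
$\bar\beta_{k+1}-\bar\beta_k\ge-y$. By Step~2,
\[
\alpha_{k+2}<\alpha_{k+1}\ \Longrightarrow\ x<\eta u_ry,\qquad
\beta_{k+2}>\beta_{k+1}\ \Longrightarrow\ y<\eta u_cx.
\]
Together these would give $1<\eta^2\sigma^2$, contrary to \eqref{eq:small}.
\end{proof}

This already proves convergence in every $2\times2$ game under Conditions~1--4.
The next lemma serves only to drop Condition~4 when the game is not cyclic.

\begin{lemma}\label{lem:dom}
If $u_ru_c<0$, the game is not cyclic, and Condition~4 fails, then $\alpha_k$
and $\beta_k$ are eventually monotone.
\end{lemma}

\begin{proof}
Here $\eta\ge2\gamma/(1+\gamma^2\sigma^2)>\gamma$. One of the gradients, say
$f$, does not change sign on $[0,1]$. Relabel the rows so that $f\ge0$, and
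then the columns so that $u_r>0>u_c$. Now $f$ is increasing, $h$ is decreasing,
$\alpha_{k+1}\ge\alpha_k$, and $\bar\alpha_k\ge\alpha_k$.

If $h(\alpha_j)\le0$ for some $j$, then $h(\bar\alpha_k)\le0$ for all $k\ge j$,
and $\beta_k$ is nonincreasing from then on. Otherwise $h(\alpha_k)>0$ for all
$k$, so $\bar\beta_k\ge\beta_k$. Then
$\eta f(\bar\beta_k)\ge\gamma f(\beta_k)$, which gives
$\alpha_{k+1}\ge\bar\alpha_k$. Hence
$h(\bar\alpha_k)\ge h(\alpha_{k+1})>0$, and $\beta_k$ is nondecreasing.
\end{proof}

\section{Analysis of Problem Games}\label{sec:problem}

The convergence proofs are complete. This section shows that the correction
cannot be avoided.

\subsection{Counterexamples to the original statement}

Consider the zero-sum games ($C=-R$) with row payoffs
\[
R_1=\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad
R_2=\begin{bmatrix}1&1&-1\\1&1&-1\\-1&-1&1\end{bmatrix}.
\]
In both, $\delta_r=\delta_c=2$, so Conditions~1--3 say exactly that
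$\eta,\gamma\in(0,\frac14)$.

The game $R_1$ is matching pennies, which lies in all three classes. With
$v=(\frac12+x;\frac12+y)$, its gradient is $F(v)=(4y;-4x)$. Take
$\gamma=\frac18$ and $\eta=\frac15$, and start on the circle
$x^2+y^2=\frac1{16}$. No projection is active. In the coordinates $(x,y)$, the
forecast is $(x+\frac y2,\ y-\frac x2)$ and the update is the rotation
\[
(x,y)\longmapsto\bigl(\tfrac35x+\tfrac45y,\ -\tfrac45x+\tfrac35y\bigr).
\]
Step~3 never stops the run or shrinks $\gamma$, and the agents go round the
circle forever. This refutes Theorems 1, 3 and 5 of~\cite{swz} as printed.

In larger games, even $\eta=\gamma$ does not rescue the statement. In $R_2$,
let both entries of $\alpha$ be $\frac14+x$ and both entries of $\beta$ be
$\frac14+y$. The entries of the two gradients are then $8y$ and $-8x$. Take
$\eta=\gamma=\frac18$ and start at $(x,y)=(\frac18,0)$. Again no projection is
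active. The forecast is $(x+y,\ y-x)$ and the update is $(x,y)\mapsto(y,-x)$,
so the trajectory has period four. The couplings of $R_1$ and $R_2$ are $4$
and $8$, and in both examples the two sides of Condition~4 are equal.

Two steps of the original proof are responsible. Inequality (12) of~\cite{swz}
fails when $\gamma$ is much smaller than $\eta$. Also, the Lipschitz constant
of $F$ is bounded there by $(\delta_r+\delta_c)/\sqrt2$, which is $2\sqrt2$ in
these games, whereas the true values are $4$ and $8$.

Theorems 2, 4 and 6 of~\cite{swz}, stated without proof, concern a GA-SPP agent
facing plain gradient ascent. They also fail as printed, and we do not repair
them here. In $R_1$ with $\eta=\gamma=\frac18$, if only the row agent
forecasts, the update near the equilibrium is
$(x,y)\mapsto(\frac34x+\frac12y,\ y-\frac12x)$. This map fixes only the origin
and preserves the positive definite form $x^2-\frac12xy+y^2$.

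\subsection{Cyclic games}

Every instance that Theorem~\ref{thm:22} leaves out is a counterexample, unless
the agents start at the equilibrium.

\begin{proposition}\label{prop:sharp}
In a cyclic $2\times2$ game, let $v^c\in(0,1)^2$ be the zero of $F$. If
Conditions~1--3 hold, Condition~4 fails, and $v_0\ne v^c$, then GA-SPP does not
converge.
\end{proposition}

\begin{proof}
Use the inner product of Theorem~\ref{thm:weighted} with $\delta=-u_r/u_c$.
The vector $F(v)=J(v-v^c)$ is orthogonal to $v-v^c$. So at an NE $v$,
Lemma~\ref{lem:ne} gives $\ip{F(v)}{z-v^c}_\delta\le0$ for all $z\in\Delta$.
As $v^c$ is interior, $F(v)=0$ and $v=v^c$. By \eqref{eq:small},
Proposition~\ref{prop:fixed} and Lemma~\ref{lem:idle}, we have
$v_{k+1}=T(v_k)$, and the only possible limit is $v^c$.

Near $v^c$ no projection is active. Since $J^2=-\sigma^2I$, there we have
$T(v)-v^c=\bigl((1-\eta\gamma\sigma^2)I+\eta J\bigr)(v-v^c)$. Since
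$\|Jw\|_\delta=\sigma\|w\|_\delta$, one step multiplies $\|v-v^c\|_\delta^2$ by
\[
(1-\eta\gamma\sigma^2)^2+\eta^2\sigma^2
=1+\eta\sigma^2\bigl(\eta(1+\gamma^2\sigma^2)-2\gamma\bigr)\ge1.
\]
A convergent trajectory must therefore hit $v^c$ exactly.

Suppose that $T(v)=v^c$, and write $v-v^c=(x;y)$. Projection onto $[0,1]$ is
nondecreasing and $1$-Lipschitz, so
$\bar v-v^c=\bigl(s(x+\gamma u_ry);\ t(y+\gamma u_cx)\bigr)$ for some
$s,t\in[0,1]$. The projection in Step~2 is inactive because its value is
interior. Hence
\[
(1-\eta\gamma\sigma^2t)\,x+\eta u_rt\,y=0,\qquad
\eta u_cs\,x+(1-\eta\gamma\sigma^2s)\,y=0.
\]
The determinant is
$(1-\eta\gamma\sigma^2s)(1-\eta\gamma\sigma^2t)+\eta^2\sigma^2st$, which is
positive by \eqref{eq:small}. So $v=v^c$, and no trajectory reaches $v^c$ from
elsewhere.
\end{proof}

\section{Conclusion}

Nash convergence of GA-SPP rests on two facts. When the agents' interactions
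are opposed, a suitably weighted distance to every equilibrium is
nonincreasing, provided that $\eta(1+\gamma^2\sigma^2)<2\gamma$. In the
remaining $2\times2$ games, each strategy is eventually monotone. The shrinking
step is never triggered in either case. The condition on $\eta$ and $\gamma$ is
missing from the original statement, and it is exact in cyclic $2\times2$
games. We have not determined which larger games converge without it.

\end{document}
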